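# The Degree of Robust Detection of Planted Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Elimelech and Huleihel studied the detection of a subgraph $\Gamma$ planted in an Erdős–Rényi graph when an adversary may delete any non-planted edge. They observed that the edge count and the maximum degree stop working, and replaced them by a semidefinite program. We ask whether other subgraph counts, or any polynomials in the adjacency matrix, could have been used instead.

For every $\Gamma$ on at most $n^{1-\varepsilon}$ vertices and every degree $D\le n^{c}$, we show that a robust polynomial threshold test of degree $D$ exists if and only if $\Gamma$ has a subgraph with at most $D$ edges and logarithmic density, up to a constant factor in that density. In particular, the least robust degree for a clique on $k=o(n)$ vertices, $k\ge C\log n$, is $\Theta(\log^2(n/k))$. We then construct subgraphs that the semidefinite program detects robustly in polynomial time, but for which every robust polynomial test has degree $n^{\Omega(1)}$. The lower bounds are unconditional and concern the actual error probability. They also hold as exact moment matching for a single pair of adversaries.

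## 1 Introduction

In the planted subgraph problem, one must decide whether a graph was drawn from $\mathcal G(n,q)$, or from the same model with the edge probability raised to $p$ on a random copy of a graph $\Gamma$. For constant $p$ and $q$, the best known efficient tests are very simple. Signed star counts are optimal among polynomials of constant degree [YZZ24], and the edge count and maximum degree attain the computational threshold predicted by the low-degree method [EH25b].

Elimelech and Huleihel [EH25a] considered a semi-random version, in which an adversary may delete non-planted edges under either hypothesis. Both simple tests then fail. They proved that a nuclear-norm program is robust once the ratio of the number of edges of $\Gamma$ to its nuclear norm exceeds $C\sqrt n$. The failure of two statistics, however, says little about the many others that one could count. This suggests the following question.

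> *Which planted subgraphs can be detected robustly by a polynomial in the adjacency matrix, and what degree does it take?*

The question also tests the low-degree method, which uses polynomials of degree $O(\log n)$ as a proxy for efficient algorithms. That method is the obvious candidate for a theory of computational lower bounds in the semi-random model.

**Main contributions.** Let $\Gamma$ have $k\le n^{1-\varepsilon}$ vertices.

- *A characterization for arbitrary subgraphs.* Let $\mu_D(\Gamma)$ be the largest density of a subgraph of $\Gamma$ with at most $D$ edges. If $\mu_D(\Gamma)\ge C\log n$, some polynomial threshold test of degree $D$ is robust. If $\mu_D(\Gamma)\le c\log n$ and $D\le n^c$, every such test is asymptotically no better than a coin flip. In particular, no $\Gamma$ has a robust test of degree $o(\log^2 n)$. The lower bound extends to short adaptive sequences of polynomial tests and to spectral tests with a margin.
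- *A separation from semidefinite programming.* There are subgraphs that are detected in degree one without an adversary, and in polynomial time with an adversary, but whose robust detection by a polynomial requires degree $n^{\Omega(1)}$. One pair of adversaries makes all moments up to that degree identical under the two hypotheses.

**Related work.** The monotone adversary for planted clique, and the robustness of semidefinite programs against it, go back to Feige and Krauthgamer [FK00]; see also [FK01, MPW16]. Recovery of arbitrary subgraphs in this model is treated in [Hul26]. As noted in [BBKS24], methods that handle a monotone adversary have typically relied on semidefinite programming. The robustness of particular spectral algorithms is studied in [BJK+24].

Earlier hardness results for semi-random and refutation problems [BB19, BKS23, KVWX23] concern regimes in which no efficient algorithm was known. For planted clique, the standard low-degree bound reaches degree about $\log^2 n$ when $k\le n^{1/2-\varepsilon}$ [Hop18]. In the semi-random model our bound holds up to $k=n^{1-\varepsilon}$, deep inside the tractable regime. We know of no earlier lower bound against all polynomial threshold tests in this model. For such bounds in a Gaussian problem, see [DKLP25].

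The low-degree method is known to fail on specially constructed distributions [BHJK25, Mao26] and on robust subspace recovery [JV26]. The last is closest to our separation. There, the low-degree method fails up to degree $n^{\Omega(1)}$, and moments match exactly up to degree $O(\sqrt{\log n/\log\log n})$. We obtain exact matching, and a bound on the error probability, up to degree $n^{\Omega(1)}$. As in [JV26], our null distribution is not a product measure, so we do not contradict conjectures that assume a product null.

Our proofs borrow several ideas. Bounding block sensitivity through Markov's polynomial inequality is due to Nisan and Szegedy [NS94]. Its use at a maximizer of a sign-representing polynomial appears in [KKWY26, Lemma 2]. Damping Fourier coefficients by sampling vertices is used in [NR25]. Our construction starts from the sink function of Chattopadhyay, Mande and Sherif [CMS19] and their Shearer-type bound on its rectangles, and applies randomized graph products as in [Fei97].

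**Notation.** We identify a graph with its edge set and with the indicator vector of that set. Thus $|H|$ is the number of edges of $H$, and $v(H)$ is its set of non-isolated vertices. We write $G[W]$ for an induced subgraph and $K_W$ for the complete graph on $W$. Polynomials are multilinear, $f(x)=\sum_S\hat f(S)\prod_{a\in S}x_a$, so that $f(G)=\sum_{S\subseteq G}\hat f(S)$. The nuclear norm of the adjacency matrix of $\Gamma$ is $\|\Gamma\|_\star$, and $\|\cdot\|$ is the spectral norm. We write $d_{\mathsf{KL}}$ for the Kullback–Leibler divergence $d_{\mathsf{KL}}(\mathsf{Bern}(p)\|\mathsf{Bern}(q))$, and $(m)_j=m(m-1)\cdots(m-j+1)$. Logarithms are natural unless a base is shown.

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 lists open problems.

## 2 Problem Setup and Preliminaries

Fix constants $0<q<p\le1$. Let $\Gamma=\Gamma_n$ be a nonempty graph with $k=|v(\Gamma)|\le n$. We use the model of [EH25a].

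- Under $\mathcal H_0$, a graph is drawn from $\mathcal G(n,q)$, and an adversary deletes any of its edges.
- Under $\mathcal H_1$, a uniformly random copy of $\Gamma$ is chosen in $K_{[n]}$. Its edges appear with probability $p$ and all other pairs with probability $q$, independently. An adversary who knows the copy then deletes any edges that do not belong to it.

Adversaries may be randomized and are computationally unbounded. The risk of a test $\psi$, applied to the final graph, is
$$\mathsf R(\psi)=\sup_{\mathsf{Adv}_0}\mathbb P_{\mathcal H_0}[\psi=1]+\sup_{\mathsf{Adv}_1}\mathbb P_{\mathcal H_1}[\psi=0].$$
A coin flip has risk $1$. We call an adversary *oblivious* if it chooses the pairs to be erased without seeing the graph. Under $\mathcal H_1$ it still knows the planted copy.

**Definition 1 (Polynomial tests).** A *$(D,r)$-test* is a decision tree of depth at most $r$, each of whose nodes asks whether $f(G)>0$ for some polynomial $f$ of degree at most $D$. The *robust degree* $D^\star(\Gamma)$ is the least $D$ for which some $(D,1)$-test has risk at most $1/2$, and is $\infty$ if there is none.

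The coefficients are arbitrary and may depend on $n,p,q$ and $\Gamma$. For example, thresholding any linear combination of signed or unsigned counts of graphs with at most $D$ edges is a $(D,1)$-test.

**Definition 2 (Local density).** For an integer $D\ge1$, let
$$\mu_D(\Gamma)=\max\left\{\frac{|H|}{|v(H)|}:\ H\subseteq\Gamma,\ 1\le|H|\le D\right\}.$$
Let $e_\alpha(\Gamma)$ be the least $D$ with $\mu_D(\Gamma)\ge\alpha\log n$, or $\infty$ if there is none.

For $D\ge|\Gamma|$, the local density is the maximum subgraph density used in [EH25a]. We have
$$\mu_D(\Gamma)\le\sqrt{D/2},\qquad \mu_{2D}(\Gamma)\le2\mu_D(\Gamma).\tag{1}$$
The first bound holds because $|H|\le|v(H)|^2/2$, and the second follows by splitting the edges of $H$ in two.

We use the following published results.

- **(F1) The Markov and Chebyshev polynomial inequalities** [Riv90]. Let $g$ be a univariate polynomial of degree at most $d$ with $|g|\le M$ on $[0,a]$, where $0<a\le1$. Then $|g'(0)|\le2d^2M/a$, and $|g|\le(4/a)^dM$ on $[0,1]$.
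- **(F2) The generalized Hölder inequality** [Fin92]. If $F_1,\dots,F_m$ are nonnegative functions of independent variables, and each variable enters at most $s$ of them, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^s)^{1/s}$.
- **(F3) The Janzer–Sudakov theorem** [JS22, Theorem 1.2]. For every positive integer $s$ there is $C_s$ such that, for all large $N$, every graph with at most $N$ vertices and average degree at least $C_s\log\log N$ contains an $s$-regular subgraph.

## 3 Main Results

### 3.1 Limits of polynomial tests

Throughout, let
$$Q=\frac6{q(1-q)},\qquad c_q=\frac1{72\log Q}.$$

**Lower bounds.** Our main result holds for every $n$ and every $\Gamma$.

**Theorem 1.** *Let $D,r\ge1$ be integers such that*
$$\mu_D(\Gamma)+r\log(2rD)\le c_q\log\frac nk.\tag{2}$$
*Then every $(D,r)$-test $\psi$ satisfies $\mathsf R(\psi)\ge1-(k/n)^{1/(8r)}$.*

The idea of the proof is as follows. The adversary empties a small random vertex set $W$, which under $\mathcal H_1$ contains the planted copy. Outside $W$, it keeps a subgraph on which the test polynomial is as large as possible in absolute value. We show that no subgraph of a typical random graph on $W$ can then move the polynomial much. An extrapolation argument shows that a random copy of a locally sparse $\Gamma$ cannot move it either, even though $\Gamma$ need not occur in the random graph.

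The adversaries in Theorem 1 depend on the test, as the definition of the risk allows. If success is measured by moments, one pair of oblivious adversaries defeats all polynomials at once.

**Theorem 2.** *Suppose that (2) holds with $r=1$. There are oblivious adversaries whose output laws $\mathbb P_0$ and $\mathbb P_1$, under $\mathcal H_0$ and $\mathcal H_1$ respectively, are invariant under vertex permutations and satisfy*
$$\mathbb E_{\mathbb P_0}f=\mathbb E_{\mathbb P_1}f\quad\text{for every polynomial } f\text{ of degree at most }D.$$

**Upper bounds.** The matching test is a soft-maximum version of the scan test of [EH25a], applied to a small dense piece of $\Gamma$.

**Theorem 3.** *If $\mu_D(\Gamma)\,d_{\mathsf{KL}}\ge(1+\eta)\log n$ for a fixed $\eta>0$, then some $(D,1)$-test has risk $o(1)$.*

Together, Theorems 1 and 3 answer our question.

**Corollary 1.** *Fix $\varepsilon>0$, and put $c=c_q\varepsilon/3$ and $C=2/d_{\mathsf{KL}}$. For large $n$, every $\Gamma$ with $k\le n^{1-\varepsilon}$ satisfies*
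$$\min\{e_c(\Gamma),\,n^c\}\le D^\star(\Gamma)\le e_C(\Gamma).$$
*In particular, $D^\star(\Gamma)\ge2c^2\log^2n$.*

Indeed, if $D$ is below the minimum, the left side of (2) with $r=1$ is at most $2c\log n+\log2\le3c\log n$. The last assertion follows from (1).

**Example 1 (Clique).** If $\Gamma$ is a clique with $(11/d_{\mathsf{KL}})\log n\le k=o(n)$, then
$$D^\star(\Gamma)=\Theta\big(\log^2(n/k)\big).$$
The lower bound follows from (1) and Theorem 1, and the upper bound is proved in Section 5.1. Thus a clique of size $n^{0.99}$ requires the same order of degree as one of size $n^{0.01}$. The order of the robust degree does not change at $k=\sqrt n$, where the semidefinite program starts to work.

**Example 2 (Random subgraph).** Let $\Gamma\sim\mathcal G(\lfloor n^{1-\varepsilon}\rfloor,\theta)$ with $\theta=n^{-a}$ and $0\le a<\min\{c,1-\varepsilon\}$. With high probability,
$$D^\star(\Gamma)=\Theta(n^a\log^2n).$$
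To see this, fix $\alpha>0$. For $j\le2\alpha e^{-1-2/\alpha}\theta^{-1}\log n$, the probability that some $j$ vertices span at least $\alpha j\log n$ edges is at most
$$n^j\left(\frac{ej\theta}{2\alpha\log n}\right)^{\alpha j\log n}\le n^{-j}.$$
On the other hand, a fixed set of $j=\lceil4\alpha\theta^{-1}\log n\rceil$ vertices spans $(2+o(1))\alpha j\log n$ edges with high probability. Hence $e_\alpha(\Gamma)=\Theta(\theta^{-1}\log^2n)$, and Corollary 1 applies.

The robust degree also limits spectral methods.

**Corollary 2.** *Let $\mathsf M(G)$ be a symmetric $N\times N$ matrix, $N\ge2$, whose entries are polynomials of degree at most $d$. Let $0<\gamma\le1$. Suppose that, for all adversaries, $\|\mathsf M\|\le1$ under $\mathcal H_0$ and $\|\mathsf M\|\ge1+\gamma$ under $\mathcal H_1$, each with probability at least $3/4$. Then $2d\lceil\gamma^{-1}\log N\rceil\ge D^\star(\Gamma)$.*

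Indeed, for $j=\lceil\gamma^{-1}\log N\rceil$ we have $(1+\gamma)^{2j}>N$, so the test $\mathbb 1\{\mathsf{Tr}\,\mathsf M^{2j}>N\}$ has risk at most $1/2$. For $k\le n^{1-\varepsilon}$, this rules out all such tests with polynomial dimension, constant margin and entries of degree $o(\log n)$.

### 3.2 Separation from semidefinite programming

Let $\bar A_{ij}=G_{ij}/q-1$ for $i\ne j$, with zero diagonal. The nuclear-norm test of [EH25a] thresholds the value of the semidefinite program
$$\max\big\{\langle\bar A,Z\rangle:\ Z=Z^\top,\ 0\le Z_{ij}\le1,\ \|Z\|_\star\le\|\Gamma\|_\star\big\}.$$

**Theorem 4 ([EH25a, Theorem 4]).** *There is $C'=C'(p,q)$ such that the nuclear-norm test has risk $o(1)$ whenever $|\Gamma|/\|\Gamma\|_\star\ge C'\sqrt n$.*

Their argument also covers $p=1$. Under $\mathcal H_0$, deletions can only lower the value, which is $O(\|\Gamma\|_\star\sqrt n)$ with high probability. Under $\mathcal H_1$, the adjacency matrix of the planted copy is feasible and has value $(2+o(1))(p/q-1)|\Gamma|$.

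Example 1 already shows that no polynomial test of degree $O(\log n)$ matches this guarantee. The gap can be much larger.

**Theorem 5.** *Fix $\beta\in(1/2,1)$ and an integer $r\ge1$. There are $\delta>0$ and bipartite graphs $\Gamma_n$ with at most $n^\beta$ vertices such that:*

1. *without an adversary, the edge count test has risk $o(1)$;*
2. *in the semi-random model, the nuclear-norm test has risk $o(1)$;*
3. *every $(\lfloor n^\delta\rfloor,r)$-test has risk at least $1-o(1)$, and the conclusion of Theorem 2 holds with $D=\lfloor n^\delta\rfloor$.*

**Remark 1.** The moment matching and the success of the program both survive noise. Resample each pair from $\mathsf{Bern}(q)$, independently with a fixed probability $\xi<1$. The moments of degree at most $D$ still agree. The two noisy laws are again admissible, with $p$ replaced by $(1-\xi)p+\xi q>q$. Our graphs have $|\Gamma|/\|\Gamma\|_\star=\omega(\sqrt n)$, so the nuclear-norm test still distinguishes them.

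## 4 Proofs of Lower Bounds

### 4.1 Proof of Theorem 1

Subtracting a small positive constant from each polynomial in a test does not change the test. We may therefore assume that none of them vanishes on any graph. We also pad the tree so that every path has exactly $r$ queries.

The proof rests on two propositions. The first constructs the graph that the adversary leaves behind.

**Proposition 1 (Stable background).** *Let $\psi$ be a $(D,r)$-test, let $G\sim\mathcal G(n,q)$, and let $\ell\ge2$ be an integer. Independently of $G$, let*
$$[n]=W_0\supset W_1\supset\dots\supset W_{2r}=W$$
*be a uniformly random chain with prescribed sizes satisfying $|W_{i+1}|\le|W_i|/\ell$. There is a graph $B\subseteq G[[n]\setminus W]$, determined by the chain and by $G[[n]\setminus W]$, with the following property. With probability at least $1-48rD^2/\ell$, the polynomials $f_1,\dots,f_r$ that $\psi$ queries on input $B$ satisfy*
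$$\frac13\le\frac{f_i(B\cup Y)}{f_i(B)}\le3\qquad\text{for all } i\le r\text{ and all }Y\subseteq G[W].\tag{3}$$

The second passes from subgraphs of a random graph to the planted graph.

**Proposition 2 (Extrapolation).** *Let $d,L$ be positive integers with*
$$16d^3Q^{\mu_d(\Gamma)}\le L^{1/4}.\tag{4}$$
*Let $|W|=L^2k$, and let $\pi:v(\Gamma)\to W$ be a uniformly random injection. Obtain $\Gamma^*$ from $\pi(\Gamma)$ by keeping each edge independently with probability $p$. Let $h$ be a polynomial of degree at most $d$ in the pairs of $W$, with $h(\emptyset)=0$.*

*(a) Suppose that $h\ge0$ on all graphs. Suppose also that, with probability at least $1/2$ over $G\sim\mathcal G(W,q)$, we have $h\le1$ on all subgraphs of $G$. Then $\mathbb P[h(\Gamma^*)\ge t]\le3/(tL)$ for $0<t\le1$.*

*(b) If $|h|\le1$ on $\{0,q\}^{K_W}$, then $|\mathbb Eh(\Gamma^*)|\le2/L$.*

We first deduce the theorem.

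*Proof of Theorem 1.* Put
$$\rho=n/k,\qquad L=\lfloor\rho^{1/4}\rfloor,\qquad\ell=\lfloor\rho^{1/(4r)}\rfloor,\qquad d=2D.$$
Condition (2) gives $2rD\le\rho^{c_q/r}$. Hence $L\ge\ell\ge2$ and $L\ge\rho^{1/8}$. Since $Q\ge24$, we have $\frac94\log Q\ge7$. By (1) and (2),
$$\log\big(16d^3Q^{\mu_d(\Gamma)}\big)\le7\log(2D)+2\mu_D(\Gamma)\log Q\le\tfrac94c_q\log Q\,\log\rho=\tfrac1{32}\log\rho.$$
Thus (4) holds.

Take a random chain with $|W_i|=\ell^{2r-i}L^2k$ for $1\le i\le2r$. These sizes are admissible because $\ell^{2r}L^2k\le n$. Let $G$ and $B$ be as in Proposition 1. Given the chain, draw $\pi$ and $\Gamma^*$ as in Proposition 2, independently of $G$. Then $\pi(\Gamma)$ is a uniform copy of $\Gamma$ in $K_{[n]}$, and $(G\setminus\pi(\Gamma))\cup\Gamma^*$ has the planted law.

The null adversary samples the chain and outputs $B$. The alternative adversary samples the chain from its conditional law given the planted copy. It computes $B$ from the graph induced outside $W$, and outputs $B\cup\Gamma^*$. Both adversaries are admissible, so
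$$\mathsf R(\psi)\ge\mathbb P[\psi(B)=1]+\mathbb P[\psi(B\cup\Gamma^*)=0]\ge\mathbb P[\psi(B)=\psi(B\cup\Gamma^*)].\tag{5}$$

Let $\mathcal F$ be the $\sigma$-field generated by the chain and $G[[n]\setminus W]$. It determines $B$, the polynomials $f_i$ queried on $B$, and
$$h(Y)=\frac1{4r}\sum_{i=1}^r\left(\frac{f_i(B\cup Y)}{f_i(B)}-1\right)^2,\qquad Y\subseteq K_W.$$
This function is nonnegative, has degree at most $d$, and vanishes at $\emptyset$. On the event (3), it is at most $1$ on all subgraphs of $G[W]$.

Given $\mathcal F$, the graph $G[W]$ has law $\mathcal G(W,q)$. By Proposition 1 and Markov's inequality, the conditional probability of (3) is at least $1/2$, except on an event of probability at most $96rD^2/\ell$. Outside that event, Proposition 2(a) gives
$$\mathbb P\big[h(\Gamma^*)\ge1/(4r)\mid\mathcal F\big]\le12r/L.$$
If $h(\Gamma^*)<1/(4r)$, each $f_i$ has the same sign on $B$ and on $B\cup\Gamma^*$, so the two graphs reach the same leaf. Therefore
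$$\mathbb P[\psi(B)\ne\psi(B\cup\Gamma^*)]\le\frac{108rD^2}\ell\le216\,rD^2\rho^{-1/(4r)}\le(2rD)^8\rho^{-1/(4r)}\le\rho^{-1/(8r)}.$$
Together with (5), this proves the theorem. ∎

### 4.2 Proof of Proposition 1

We use the following form of the argument of [NS94].

**Lemma 1.** *If $F:\{0,1\}^m\to[-M,M]$ has degree at most $d$, then $\sum_{j=1}^m|F(\mathbf e_j)-F(\mathbf 0)|\le4d^2M$.*

*Proof.* For $J\subseteq[m]$, the polynomial $t\mapsto F(t\mathbf 1_J)$ is bounded by $M$ on $[0,1]$, by multilinearity. Its derivative at $0$ is $\sum_{j\in J}(F(\mathbf e_j)-F(\mathbf 0))$. Apply (F1) to the set of positive terms and to the set of negative terms. ∎

*Proof of Proposition 1.* Start with $B_0=\emptyset$ and let $f_1$ be the polynomial at the root. At step $i$, choose
$$Y_i\in\arg\max\big\{|f_i(B_{i-1}\cup Y)|:\ Y\subseteq G[W_{2i-2}\setminus W_{2i-1}]\big\},$$
breaking ties in a fixed order. Set $B_i=B_{i-1}\cup Y_i$, and let $f_{i+1}$ be the polynomial at the child selected by the sign of $f_i(B_i)$. The graph $B=B_r$ is determined by the chain and $G[[n]\setminus W]$.

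We claim that for each $i$, with probability at least $1-48D^2/\ell$,
$$|f_i(B_i\cup Y)-f_i(B_i)|\le\tfrac12|f_i(B_i)|\qquad\text{for all }Y\subseteq G[W_{2i}].\tag{6}$$
Condition on $G$ and $W_0,\dots,W_{2i-2}$, which determine $f_i$ and $B_{i-1}$. Let $M>0$ be the maximum of $|f_i(B_{i-1}\cup Y)|$ over all $Y\subseteq G[W_{2i-2}]$, and let $Y^\circ$ attain it.

Generate $W_{2i-1}$ by drawing $\ell$ disjoint random subsets $V_1,\dots,V_\ell$ of $W_{2i-2}$ of the required size, and picking one uniformly. For $z\in\{0,1\}^\ell$, delete from $Y^\circ$ every edge that meets some $V_j$ with $z_j=1$. Let $F(z)$ be the value of $f_i$ on the union of $B_{i-1}$ and the remaining graph.

Each edge meets at most two of the sets, so $F$ has degree at most $2D$. Also $|F|\le M=|F(\mathbf 0)|$. By Lemma 1, at most $32D^2$ indices $j$ have $|F(\mathbf e_j)|<M/2$. If $W_{2i-1}=V_j$, the choice of $Y_i$ gives $|f_i(B_i)|\ge|F(\mathbf e_j)|$. Hence
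$$\mathbb P\big[|f_i(B_i)|<M/2\big]\le32D^2/\ell.$$

Now condition also on $W_{2i-1}$, and generate $W_{2i}$ in the same way from disjoint sets $V_1',\dots,V_\ell'\subseteq W_{2i-1}$. Let $Z_j\subseteq G[V_j']$ maximize $|f_i(B_i\cup Z_j)-f_i(B_i)|$. The function
$$z\mapsto f_i\Big(B_i\cup\bigcup_{j:z_j=1}Z_j\Big)$$
has degree at most $D$ and is bounded by $M$. By Lemma 1, at most $16D^2$ of these $\ell$ maxima exceed $M/4$. The two estimates together prove the claim.

Suppose that (6) holds for every $i$. Since $B\setminus B_i\subseteq G[W_{2i}]$, the values $f_i(B)$ and $f_i(B_i)$ have the same sign. So $f_1,\dots,f_r$ are the polynomials queried on $B$. For $Y\subseteq G[W]$, both $f_i(B)/f_i(B_i)$ and $f_i(B\cup Y)/f_i(B_i)$ lie in $[1/2,3/2]$. This gives (3), and a union bound over $i$ completes the proof. ∎

### 4.3 Proof of Proposition 2

Write $\mu=\mu_d(\Gamma)$. Generate $\pi$ by first choosing a uniform set $U\subset W$ of size $Lk$, and then a uniform injection into $U$. For $X\subseteq v(\Gamma)$ with $2\le|X|\le2d$, and $z\in\mathbb R$, define
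$$P_{X,z}(G)=\sum_{\substack{H\subseteq\Gamma,\ |H|\le d\\ v(H)=X}}z^{|H|}\sum_{\phi:X\hookrightarrow U}\hat h(\phi(H))\,\mathbb 1\{\phi(H)\subseteq G\},\qquad g_X(z)=P_{X,z}(K_U).$$
The inner sum is over injections. The polynomial $g_X$ has degree at most $\mu|X|$. Taking expectations term by term, and using $\hat h(\emptyset)=0$, we get
$$\mathbb E_{G\sim\mathcal G(W,q)}P_{X,z}(G)=g_X(qz),\qquad\mathbb E[h(\Gamma^*)\mid U]=\sum_X\frac{g_X(p)}{(Lk)_{|X|}}.\tag{7}$$

Two lemmas control $g_X$. The first bounds $P_{X,z}$ on graphs whose subgraphs keep $h$ bounded.

**Lemma 2.** *If $|h|\le1$ on all subgraphs of a graph $G\subseteq K_W$, then $|P_{X,z}(G)|\le(16d^3)^{|X|}$ for every $U$, every $X$ and every $z\in[0,1]$.*

In part (a), this bound is available only on an event of probability $1/2$. The second lemma shows that, after restriction to $U$, a polynomial with sparse monomials has a constant share of its second moment on any such event.

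**Lemma 3.** *Let $\mathcal D$ be an event of probability at least $1/2$ for $G\sim\mathcal G(W,q)$. With probability at least $1-1/L$ over $U$, the following holds. For every polynomial $P$ in the pairs of $U$, each of whose monomials is isomorphic to a subgraph of $\Gamma$ with at most $d$ edges,*
$$\mathbb E[P(G)^2]\le4\,\mathbb E[P(G)^2\mathbb 1_{\mathcal D}].$$

*Proof of Proposition 2.* Call $U$ *good* if $|g_X|\le2(16d^3)^{|X|}$ on $[0,q]$ for every $X$. For good $U$, (F1), the inequality $4/q\le Q$ and (4) give
$$|g_X(p)|\le2\big(16d^3(4/q)^\mu\big)^{|X|}\le2L^{|X|/4}.$$
Since $\binom kj/(Lk)_j\le L^{-j}/j!$, equation (7) yields
$$\big|\mathbb E[h(\Gamma^*)\mid U]\big|\le2\sum_{j\ge2}\frac{L^{-3j/4}}{j!}\le\frac2L.\tag{8}$$

For (a), let $\mathcal D$ be the event that $h\le1$ on all subgraphs of $G$. If $U$ satisfies the conclusion of Lemma 3, then (7) and Lemma 2 give, for $z\in[0,1]$,
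$$g_X(qz)^2\le\mathbb E[P_{X,z}^2]\le4\,\mathbb E[P_{X,z}^2\mathbb 1_{\mathcal D}]\le4(16d^3)^{2|X|}.$$
So $U$ is good with probability at least $1-1/L$. As $h\ge0$, (8) and Markov's inequality give $\mathbb P[h(\Gamma^*)\ge t]\le1/L+2/(tL)\le3/(tL)$.

For (b), apply Lemma 2 to the polynomial $x\mapsto h(qx)$ and the graph $K_W$. The coefficients of this polynomial are $q^{|S|}\hat h(S)$, so $|g_X(qz)|\le(16d^3)^{|X|}$ for $z\in[0,1]$. Every $U$ is good, and (8) applies. ∎

It remains to prove the two lemmas.

*Proof of Lemma 2.* Let $t\in[0,1/|X|]^X$. Independently give each vertex of $U$ the color $x\in X$ with probability $t_x$, and leave it uncolored otherwise. Among the edges of $G[U]$ whose endpoint colors form an edge of $\Gamma$, keep each independently with probability $z$. The result $Y$ is a subgraph of $G$, so $\Phi(t)=\mathbb Eh(Y)$ is bounded by $1$ in absolute value. Explicitly,
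$$\Phi(t)=\sum_{S\subseteq G[U]}\hat h(S)z^{|S|}\sum_\sigma\prod_{u\in v(S)}t_{\sigma(u)},$$
where $\sigma:v(S)\to X$ ranges over homomorphisms from $S$ to $\Gamma[X]$.

This is a polynomial in $t$, not necessarily multilinear, of degree at most $2d$. The monomial $\prod_{x\in X}t_x$ arises exactly from bijective $\sigma$. Substituting $H=\sigma(S)$ and $\phi=\sigma^{-1}$ shows that its coefficient is $P_{X,z}(G)$.

To extract this coefficient, differentiate once in each variable at zero. By (F1), each differentiation multiplies the uniform bound by at most $2(2d)^2|X|\le16d^3$. ∎

*Proof of Lemma 3.* Put $\kappa=(q(1-q))^{-1/2}$, so that $Q=6\kappa^2$. The functions $\chi_T=\prod_{a\in T}\kappa(G_a-q)$ form an orthonormal basis. For a single pair $a$, we have $|\mathbb E\chi_{\{a\}}^3|\le\kappa$.

*Step 1: the coefficients of the event.* Let $a_T=\mathbb E[\mathbb 1_{\mathcal D}\chi_T]$, so that $\sum_Ta_T^2\le1$. Put
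$$\alpha_j=\sum_{T\subseteq K_U,\ |v(T)|=j}a_T^2.$$
A given set of $j$ vertices lies in $U$ with probability at most $L^{-j}$. Thus $\mathbb E_U\sum_{j\ge2}L^j\alpha_j\le1$. With probability at least $1-1/L$, therefore,
$$\alpha_j\le L^{1-j}\le L^{-j/2}\qquad\text{for all }j\ge2.\tag{9}$$
Fix such a $U$.

*Step 2: the coefficients of $P^2$.* Write $P=\sum_Sb_S\chi_S$, normalized so that $\sum_Sb_S^2=1$. If $b_S\ne0$, then $S$ is contained in a monomial of $P$. Hence $|v(S)|\le2d$, and every $S'\subseteq S$ satisfies $|S'|\le\mu|v(S')|$. Put $w(T)=\sum_{S\supseteq T}b_S^2$.

The expectation $\mathbb E[\chi_S\chi_{S'}\chi_T]$ vanishes unless $S=R\cup T_1$ and $S'=R\cup T_2$, with $R\cap T=\emptyset$ and $T_1\cup T_2=T$. In that case its absolute value is at most $\kappa^{|T|}$. Cauchy–Schwarz in the sum over $R$ gives
$$|\mathbb E[P^2\chi_T]|\le\kappa^{|T|}\sum_{T_1\cup T_2=T}\sqrt{w(T_1)w(T_2)}.$$
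This sum has $3^{|T|}$ terms. If $|v(T)|=j$ and some term is nonzero, then $|T|\le2\mu j$. A second application of Cauchy–Schwarz gives
$$\beta_j:=\sum_{|v(T)|=j}\big(\mathbb E[P^2\chi_T]\big)^2\le(3\kappa^2)^{2\mu j}\Big(\sum_{|v(T_1)|\le j}w(T_1)\Big)^2.$$
A graph $S$ with $b_S\ne0$ has at most $(2d)^j2^{\mu j}$ subgraphs on at most $j$ vertices. To count them, choose $j$ vertices with repetition, and then a subset of the at most $\mu j$ edges they span. The last sum is therefore at most $(2d)^j2^{\mu j}$, and
$$\beta_j\le(2dQ^\mu)^{2j}.\tag{10}$$

*Step 3: conclusion.* The function $P^2$ depends only on pairs in $U$. Parseval's identity, together with (9), (10) and (4), gives
$$\mathbb E[P^2\mathbb 1_{\mathcal D}]\ge\mathbb P[\mathcal D]-\sum_{j\ge2}\sqrt{\alpha_j\beta_j}\ge\frac12-\sum_{j\ge2}\big(2dQ^\mu L^{-1/4}\big)^j\ge\frac12-\sum_{j\ge2}8^{-j}\ge\frac14.\qquad∎$$

### 4.4 Proof of Theorem 2

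For $i=0,1$, let $\mathcal M_i$ be the set of vectors $(\mathbb P[S\subseteq G])_{|S|\le D}$, where $G$ is the output of an oblivious adversary under $\mathcal H_i$. Both sets are compact and convex.

Suppose that they are disjoint. Strict separation gives a polynomial $f$ of degree at most $D$ whose mean is positive for every oblivious null adversary and negative for every oblivious alternative adversary. A null adversary that spares a fixed set $A$ of pairs gives mean $f(q\mathbf 1_A)$. Hence $f>0$ on $\{0,q\}^{K_{[n]}}$. Let $x$ maximize $f$ on this set, with value $M>0$.

Take $L=\lfloor(n/k)^{1/4}\rfloor$ and $d=2D$, so that (4) holds as in Section 4.1. Let $W$ be a uniform set of $L^2k$ vertices. Obtain $x^W$ from $x$ by setting to zero all pairs that meet $W$. There is room for $L^2$ disjoint sets of this size in $[n]$. Applying Lemma 1 to their deletion, as in Section 4.2, gives
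$$\mathbb E_Wf(x^W)\ge M(1-16D^2/L^2).$$

For each $W$, consider the polynomial $h(y)=(f(x^W+y)-f(x^W))/M$ in the pairs of $W$. Since $0<f\le M$ on $\{0,q\}^{K_{[n]}}$, it satisfies the hypothesis of Proposition 2(b).

Let the alternative adversary choose $W$ uniformly among the sets of size $L^2k$ that contain the planted vertices. It then erases every non-planted pair outside the support of $x^W$. This adversary is oblivious. By multilinearity and Proposition 2(b), it gives
$$\mathbb Ef=\mathbb E\big[f(x^W)+Mh(\Gamma^*)\big]\ge M\Big(1-\frac{16D^2}{L^2}-\frac2L\Big)>0,$$
where the last inequality follows from (4). This is a contradiction.

Thus $\mathcal M_0$ and $\mathcal M_1$ intersect. Averaging the two corresponding adversaries over vertex permutations preserves obliviousness and the equality of moments, and makes both laws invariant. ∎

## 5 Proofs of Upper Bounds

### 5.1 Proof of Theorem 3

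Let $H\subseteq\Gamma$ attain $\mu_D(\Gamma)$, and note that $|H|\to\infty$. Let $\lambda$ be the affine function with $\lambda(0)=(1-p)/(1-q)$ and $\lambda(1)=p/q$. Define
$$f(G)=\sum_{\phi:v(H)\hookrightarrow[n]}\ \prod_{a\in\phi(H)}\lambda(G_a),\qquad\tau=\exp\Big(\frac{|H|\,d_{\mathsf{KL}}}{1+\eta/2}\Big).$$
The test outputs $1$ if $f(G)>\tau$. Its degree is at most $D$, and each term of $f$ is nonnegative and nondecreasing in $G$.

Under $\mathcal H_0$, deletions cannot increase $f$. Before the deletions,
$$\mathbb Ef\le n^{|v(H)|}\le\exp\Big(\frac{|H|\,d_{\mathsf{KL}}}{1+\eta}\Big)=o(\tau).$$
The Type I error is thus $o(1)$ for all adversaries.

Under $\mathcal H_1$, the adversary cannot alter the term of the planted copy of $H$. The logarithm of that term is a sum of $|H|$ independent bounded variables with mean $d_{\mathsf{KL}}$. It exceeds $\log\tau$ with probability $1-o(1)$. ∎

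*Upper bound in Example 1.* Put $\rho=n/k$, $t=\lceil5\log\rho/d_{\mathsf{KL}}\rceil$ and $m=\lceil2t\rho\rceil$. For large $n$ we have $2t\le k$, so $m\le n$. The number of planted vertices in $[m]$ is hypergeometric, with mean at least $2t$ and variance at most its mean. As $t\to\infty$, it is at least $t$ with probability $1-o(1)$.

Use the test above with $H$ a clique on $t$ vertices, $\eta=1$, and injections into $[m]$. Since $\log m=(1+o(1))\log\rho$, we have $\frac{t-1}2d_{\mathsf{KL}}\ge2\log m$ for large $n$. The same proof gives risk $o(1)$, in degree $\binom t2=O(\log^2\rho)$. ∎

### 5.2 Proof of Theorem 5

We need a graph that satisfies the hypothesis of Theorem 4 but has no small dense subgraph.

**Proposition 3.** *For every $\eta>0$ there is an integer $s$ with the following property. For all large $N$, there is a bipartite graph $\Gamma$ with at most $N$ vertices on each side such that*

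1. *$|\Gamma|/\|\Gamma\|_\star\ge N^{1-\eta}$;*
2. *$\Gamma$ has no $s$-regular subgraph with at most $N^{1/s}$ vertices on each side.*

*Proof of Theorem 5.* Choose $\eta$ with $\beta(1-\eta)>1/2$, and apply Proposition 3 with $N=\lfloor n^\beta/2\rfloor$. Then $|\Gamma|/\|\Gamma\|_\star=\omega(\sqrt n)$, and Theorem 4 gives item 2.

The nuclear norm dominates the Frobenius norm, so $\|\Gamma\|_\star\ge\sqrt{2|\Gamma|}$ and hence $|\Gamma|=\omega(n)$. Without an adversary, planting shifts the mean edge count by $(p-q)|\Gamma|$, while its standard deviation is $O(n)$ under both hypotheses. This gives item 1.

Let $D=\lfloor n^\delta\rfloor$, where $0<\delta<\min\{\beta/s,\ c_q(1-\beta)/r\}$. For large $n$, a subgraph of $\Gamma$ with at most $D$ edges contains no $s$-regular subgraph. By (F3), $\mu_D(\Gamma)=O(\log\log n)$. Since $n/k\ge n^{1-\beta}$, condition (2) holds for large $n$. Theorems 1 and 2 give item 3. ∎

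*Proof of Proposition 3.* Fix an integer $m\ge4$ with $4\log_2(2m+2)/(m-1)<\eta$.

*Step 1: the base function.* Let $\Omega=\mathbb F_2^{\binom{[m]}2}$, with uniform measure $\nu$. View $z\in\Omega$ as an orientation of the complete graph on $[m]$. Let $E_i$ be the set of pairs containing $i$. Vertex $i$ is a sink exactly when $z|_{E_i}$ equals a certain vector $u_i$. There is at most one sink, so
$$b(z)=1-\sum_{i=1}^m\mathbb 1\{z|_{E_i}=u_i\}$$
takes values in $\{0,1\}$. It is the complement of the sink function of [CMS19]. Its mean is $1-m2^{1-m}\ge1/2$. The indicator of a subcube has Fourier $\ell_1$-norm $1$, so $b$ has Fourier $\ell_1$-norm at most $m+1$.

We claim that
$$b(x+y)=1\text{ for all }(x,y)\in X\times Y\quad\Longrightarrow\quad\nu(X)\nu(Y)\le2^{-m}.\tag{11}$$
Let $X_i$ and $Y_i$ be the projections of $X$ and $Y$ to the coordinates $E_i$, and write $\nu$ also for the uniform measure there. The sets $X_i$ and $Y_i+u_i$ are disjoint, so $\nu(X_i)\nu(Y_i)\le1/4$. Each coordinate lies in two of the sets $E_i$. Thus (F2) gives $\nu(X)\le\prod_i\nu(X_i)^{1/2}$, and likewise for $Y$. Multiplying these bounds proves (11).

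*Step 2: regular subgraphs.* Put $s=2|\Omega|$. Let $H$ be an $s$-regular bipartite graph with $a$ vertices on each side, and give its vertices independent uniform labels in $\Omega$. We claim that
$$\mathbb P\big[b(x_u+y_w)=1\text{ for all }uw\in H\big]\le2^{-(m-1)a}.\tag{12}$$
Let $F(x_1,\dots,x_s)=\nu\{y:b(x_i+y)=1\text{ for all }i\}$. Integrate out the right-hand labels and apply (F2). This bounds the probability in (12) by $(\mathbb EF^s)^{a/s}$, a case of the inequality of Galvin and Tetali [GT04].

Now $\mathbb EF^s$ is the probability that $b(x_i+y_j)=1$ for all $i,j\le s$, with independent labels. On that event the labels lie in some pair of sets $X,Y$ as in (11). There are at most $4^{|\Omega|}=2^s$ such pairs. Hence $\mathbb EF^s\le2^s2^{-ms}$, which proves (12).

*Step 3: a random subgraph of a power.* Put $t=\lceil4\log_2N/(m-1)\rceil$. Give $N$ left vertices and $N$ right vertices independent uniform labels in $\Omega^t$. Form $\Gamma$ by joining a left vertex with label $x$ to a right vertex with label $y$ when
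$$\prod_{j=1}^tb(x^j+y^j)=1.$$

Expanding this product in characters writes the biadjacency matrix as a linear combination of rank-one $N\times N$ sign matrices. Each has nuclear norm $N$, and the coefficients have total absolute value at most $(m+1)^t$. So $\|\Gamma\|_\star\le2N(m+1)^t$.

The edge indicators are pairwise independent, and the mean number of edges is at least $N^22^{-t}\to\infty$. By Chebyshev's inequality, $|\Gamma|\ge N^22^{-t-1}$ with probability $1-o(1)$. In that case, by the choice of $m$ and for large $N$,
$$\frac{|\Gamma|}{\|\Gamma\|_\star}\ge\frac N{4(2m+2)^t}\ge N^{1-\eta}.$$

There are at most $N^{2a}a^{sa}$ possible $s$-regular subgraphs with $a$ vertices on each side. By (12) and independence of the $t$ coordinates, each is present with probability at most $2^{-(m-1)at}\le N^{-4a}$. The probability that one with $a\le N^{1/s}$ is present is therefore at most
$$\sum_{1\le a\le N^{1/s}}(a^sN^{-2})^a\le\sum_{a\ge1}N^{-a}=o(1).$$
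Both properties hold with probability $1-o(1)$, and discarding isolated vertices affects neither. ∎

## 6 Conclusion and Outlook

Against an edge-deleting adversary, a polynomial test of degree up to $n^c$ can detect a subgraph on at most $n^{1-\varepsilon}$ vertices only through a small piece of logarithmic density. The nuclear-norm program needs no such piece. Consequently, a low-degree lower bound in this model is not by itself evidence of computational hardness when it uses a general adversary under the null. Several questions remain.

1. *Sharp constants.* The density constants $c$ and $C$ in Corollary 1 differ. The leading constant of the robust degree is open even for cliques.
2. *The largest separation.* Our exponent $\delta$ in Theorem 5 is very small. How large can $D^\star(\Gamma)$ be when $|\Gamma|/\|\Gamma\|_\star\ge C'\sqrt n$?
3. *Nearly spanning subgraphs.* Theorem 1 weakens as $k$ approaches $n$. This is unavoidable for cliques, by Example 1, but may not be for sparse spanning graphs.
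4. *Deeper tests and efficient adversaries.* For $k\le n^{1-\varepsilon}$, Theorem 1 gives degree $\Omega(\log^2n)$ for trees of depth up to a small multiple of $\log n/\log\log n$. We do not know whether this persists at depth $n^{\Omega(1)}$, or when the adversary must run in polynomial time.
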